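\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The signs and the growth of the overlap expansion near the critical temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Sherrington-Kirkpatrick model with $\beta<1$ and no field, the second
moment of the overlap has an expansion $\sum_j c_j(\beta)N^{-j}$ whose first
terms alternate in sign. We prove that $c_j$ has a pole of order exactly $3j-2$
at $\beta=1$. The leading coefficients $a_j$ of these poles break the
alternation infinitely often, satisfy $\limsup(|a_j|/j!)^{1/j}=12$, and form a
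series which is not Borel summable. This disproves a large-order formula of Yeo,
Moore and Aspelmeier. We also obtain the exact rate of divergence of the whole
expansion in the limit $\beta\uparrow1$, on average over $\beta$.
\end{abstract}

\section{Introduction}
\subsection{SK model}

Let $(g_{i,j})_{i<j}$ be independent standard Gaussian variables. The
Sherrington-Kirkpatrick (SK) model without field gives to
$\sigma\in\{-1,1\}^N$ the probability
$$\frac1{Z_N}\exp\Big(\frac{\beta}{\sqrt N}\sum_{i<j}g_{i,j}\sigma_i\sigma_j\Big).$$
Two independent samples have the overlap
$R_{1,2}=N^{-1}\sum_i\sigma^1_i\sigma^2_i$. The average over the samples and
the $g_{i,j}$ is written $\nu$.

\subsection{Previous Results}

Answering a problem of Talagrand \cite{Ta}, Bezerra obtained the following
expansion.

\begin{theorem}[\cite{Be}]\label{T:B}
There are rational functions $c_j$ of $\beta^2$, with no finite pole except
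$\beta^2=1$, such that for all $k\ge1$ and $\beta_0<1$, uniformly for
$0\le\beta\le\beta_0$,
$$\nu(R_{1,2}^2)=\sum_{j=1}^k\frac{c_j(\beta)}{N^j}+O(N^{-k-1/2}).$$
\end{theorem}

We include in $c_1$ the term $1/N$ that is written separately in \cite{Be}.
Rationality and uniformity are read from the proof: the recursion divides only
by $1-\beta^2$, and the errors are controlled by the moment bounds of \cite{Ta}.
By \cite{Ta,BMRT},
$$c_1=\frac1{1-\beta^2},\qquad c_2=-\frac{\beta^2(1+\beta^2)}{(1-\beta^2)^4}.$$
Do the signs keep alternating, so that consecutive partial sums enclose
$\nu(R_{1,2}^2)$? Near $\beta=1$ this is a question about the leading poles of
the $c_j$.

Parisi, Ritort and Slanina \cite{PRS} related these poles to a cubic replica
integral. Yeo, Moore and Aspelmeier \cite{YMA} computed its first four
coefficients, which in the notation (\ref{E:phi}) below are
$\phi_j=\frac16,-\frac23,\frac{44}9,-\frac{148}3$. They predicted
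\begin{equation}\label{E:YMA}
\phi_j\sim\frac1{2\pi}(-48)^j(j-1)!
\end{equation}
(see their equation (26), which concerns $8^{-j}\phi_j$). They also found an
oscillating term caused by an isolated eigenvalue, like the one in \cite{Br}
for random ferromagnets. They expected it to obstruct Borel summation, but
estimated it to be subdominant, of order $(j!)^{3/4}$. We shall see that this
mechanism gives the dominant term.

On the rigorous side, Du and Huang \cite{DH} found the limit law of the overlap
at $\beta=1$, which is the same for the SK and spherical models. We know of no
published rigorous result on the signs or the exact growth rate of the
coefficients at large order.

\subsection{Method of Zeros}

The numbers $\phi_j$ are sums over triangulations with strong cancellations. We
control these through the complex zeros of two auxiliary functions. Let $N=2M$.
By GOE we mean $N$ points $\lambda_1>\lambda_2>\cdots$ with density proportional
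to $\prod_{i<j}(\lambda_i-\lambda_j)e^{-N\sum\lambda_i^2/4}$. By GSE we mean $M$
ordered points with density proportional to
$\prod_{i<j}(\lambda_i-\lambda_j)^4e^{-N\sum\lambda_i^2/2}$. For GOE and GSE
respectively, put
$$Z_+(\beta)=e^{-N\beta^2/4}\int e^{M\beta\sum\lambda_iv_i^2}\,dv,\qquad
Z_-(\beta)=\E_\xi\prod_{i=1}^M\Big(1+\frac{\beta\xi}{\sqrt M}-\beta\lambda_i\Big).$$
Here $dv$ is the uniform probability on the unit sphere of $\mathbb R^N$, and
$\xi$ is standard Gaussian. The function $Z_+$ is the spherical partition
function used in \cite{YMA}, and it encodes $\phi_j$. The function $Z_-$ encodes
$(-1)^j\phi_j$. In both cases the relevant zeros need an eigenvalue outside
$[-2,2]$. Such an eigenvalue is much less likely in the GSE, and this rules out
alternation.

\subsection{Some notations}

We write $x=\beta^2$, $y=x/(1-x)$ and $J(w)=w+1/w$. Let $Q$ be a symmetric
$n\times n$ matrix with zero diagonal and independent standard Gaussian entries
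above it. Let $V_k$ be the part of degree $k$ in $Q$ of
$$\log\mathrm{Av}\exp\sum_{a<b}Q_{ab}\epsilon_a\epsilon_b,$$
where Av is the average over $\epsilon\in\{-1,1\}^n$. Thus $V_1=0$,
$V_2=\tr Q^2/4$ and $V_3=\tr Q^3/6$. If $P$ is a product of such polynomials and
of traces, then $\E P$ is a polynomial in $n$. Its derivative at $n=0$ is
denoted $\mathcal R[P]$. We set
\begin{equation}\label{E:phi}
\phi_j=\frac{\mathcal R[V_3^{2j}]}{(2j)!},\qquad
H_\pm(\tau)=-\frac14+2\sum_{j\ge1}\frac{(\pm1)^j\phi_j}{\Gamma(3j/2)}
\Big(\frac{\tau^{3/2}}8\Big)^j .
\end{equation}

\begin{proposition}\label{P:pole}
The limit $a_j=\lim_{\beta\uparrow1}(1-\beta^2)^{3j-2}c_j(\beta)$ exists, with
$a_1=1$ and $a_{j+1}=-12j\phi_j$. It is an integer congruent to $1$ modulo $3$.
In particular, the pole of $c_j$ has order exactly $3j-2$.
\end{proposition}

The values from \cite{YMA} give $a_1,\dots,a_5=1,-2,16,-176,2368$.

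\subsection{Contributions}

\begin{lemma}\label{L:main}
As $\tau\to+\infty$,
\begin{itemize}
\item[(a)] $|H_-(\tau)|\le\exp(\tau^3/12+o(\tau^3))$;
\item[(b)] $H_+(\tau)=\exp\big(\tau^3/3-\sqrt8\,\alpha\tau^{3/2}+O(\sqrt\tau)\big)
\big(T(\tau^{3/2})+o(1)\big)$.
\end{itemize}
In (b) the exponent is real, $\alpha$ is the smallest real part of a zero of
$$F(\zeta)=\frac1\pi\int_{\mathbb R}e^{-(v^2-\zeta)^2}dv,$$
and $T$ is a nonzero finite sum of real sinusoids with nonzero frequencies.
\end{lemma}

\begin{theorem}\label{T:main}
\begin{itemize}
\item[(a)] We have $\limsup_j(|a_j|/j!)^{1/j}=12$. For each parity and each
sign, there are infinitely many $j$ of that parity for which $a_j$ has that
sign, and the upper limit along them is again $12$.
\item[(b)] The Borel transform $\sum_{j\ge0}a_{j+1}z^j/j!$ is singular at
$z=+1/12$. Hence $\sum_ja_{j+1}z^j$ is not Borel summable in the positive
direction.
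\item[(c)] For every $\beta<1$ close enough to $1$, two consecutive coefficients
$c_j(\beta)$ have the same nonzero sign.
\item[(d)] Let $\mu(\beta)=(1-\beta^2)^3\limsup_j(|c_j(\beta)|/j!)^{1/j}$. Then
$$\limsup_{\beta\uparrow1}\mu(\beta)=12,\qquad
\lim_{h\downarrow0}\frac1h\int_{1-h}^1|\mu(\beta)-12|\,d\beta=0 .$$
\end{itemize}
\end{theorem}

Thus (\ref{E:YMA}) has the wrong signs and the wrong rate. By (c), for $\beta$
near $1$ and $N$ large, some two consecutive partial sums lie on the same side
of $\nu(R_{1,2}^2)$. We do not determine $\mu(\beta)$ at a given $\beta$, nor the
first index where alternation fails.

Section 2 proves Proposition~\ref{P:pole} and the upper bounds. Section 3
relates $H_\pm$ to $Z_\pm$. Sections 4 and 5 locate the zeros. The last two
sections prove Lemma~\ref{L:main} and Theorem~\ref{T:main}.

\section{A Result on the Poles}

If $Z$ is a formal series with constant term $1$, the coefficients of $Z^n$ are
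polynomials in $n$, and their derivatives at $n=0$ are the coefficients of
$\log Z$. This is the only form of the replica method that we use.

\begin{proof}[The proof of Proposition~\ref{P:pole}]
Gaussian integration gives, as formal series in $x$,
\begin{align*}
\E(2^{-N}Z_N)^n&=e^{x(Nn-n^2)/4}\,\E\exp\Big(N\sum_{k\ge2}(x/N)^{k/2}V_k\Big)\\
&=e^{x(Nn-n^2)/4}(1-x)^{-n(n-1)/4}\,
\E\exp\Big(\sum_{k\ge3}N^{1-k/2}y^{k/2}V_k\Big).
\end{align*}
So the Taylor series of $\E\log Z_N$ is
$N\log2+\frac14Nx+\frac14\log(1-x)+\sum_{j\ge1}f_jN^{-j}$, where, with
$v=\ell-j$,
\begin{equation}\label{E:f}
f_j=\sum_{\ell=j+1}^{3j}f_{j,\ell}\,y^\ell,\qquad
f_{j,\ell}=\frac1{v!}\sum_{\substack{k_1+\dots+k_v=2\ell\\k_i\ge3}}
\mathcal R[V_{k_1}\cdots V_{k_v}].
\end{equation}

Integration by parts gives $\nu(R_{1,2}^2)=1-\frac4N\partial_x\E\log Z_N$ and
$\partial_x^r\nu(R_{1,2}^2)=O(N^r)$. Let $g$ be the remainder in
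Theorem~\ref{T:B}. In the supremum norm on $0\le x\le1/2$, the
Landau-Kolmogorov inequality gives
$$\|g^{(r)}\|\le C_r\big(\|g\|+\|g\|^{1/2}\|g^{(2r)}\|^{1/2}\big)=O(N^{r-k/2}).$$
Since $k$ is arbitrary, we may compare Taylor coefficients at $x=0$. We obtain
$c_{j+1}=-4\partial_xf_j$. As $f_{j,3j}=\phi_j$, this gives
$a_{j+1}=-12j\phi_j$.

Now let $\langle P\rangle_t=\E[Pe^{tV_3}]/\E e^{tV_3}$, a formal series in $t$.
It satisfies
$$\langle Q_{ab}P\rangle_t=\langle\partial P/\partial Q_{ab}\rangle_t
+t\sum_{c\ne a,b}\langle Q_{ac}Q_{cb}P\rangle_t .$$
If the monomial $Q_{ab}P$ uses $k$ indices, the other values of $c$ give $n-k$
equal terms. We use induction on the power of $t$, and then on the degree. It
shows that $\langle Q_{12}^2\rangle_t=\sum_jA_j(n)t^{2j}$ for all $n\ge2$, with
$A_j\in\mathbb Z[n]$. The same identity gives
$$\binom n2\big(\langle Q_{12}^2\rangle_t-1\big)=3t\,\partial_t\log\E e^{tV_3}.$$
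Hence $a_{j+1}=A_j(0)\equiv A_j(3)\pmod 3$.

For $n=3$ we have $\E e^{tV_3}=\sum_kb_kt^{2k}$ with
$b_k=(2k-1)!!^3/(2k)!$, so $2(k+1)b_{k+1}=(2k+1)^2b_k$. It follows that
$A(z)=\sum_jA_j(3)z^j$ satisfies $A=1+z(A^2+2zA')$. Modulo $3$, the unique
solution of this recursion is $1/(1-z)$.
\end{proof}

Define $\phi_{j,\ell}$ as in (\ref{E:f}), with $\tr Q^k/(2k)$ in place of $V_k$.
Again $\phi_{j,3j}=\phi_j$.

\begin{proposition}\label{P:upper}
For every $\delta>0$ there is $K$ such that, with $p=3j-\ell$,
$$|f_{j,\ell}|,\ |\phi_{j,\ell}|\le K^{p+1}\binom{2j}p(12+\delta)^jj!\,.$$
\end{proposition}

\begin{proof}
\textit{(Step 1): comparison with traces.} We claim that each coefficient of
$V_k$ is bounded in modulus by the same coefficient of $\tr Q^k/(2k)$. A related
expansion in walks is in \cite{He}.

Take a loopless multigraph $G$, with variables $t_e$ subject to $t_e^2=0$. Let
$C^G_{ab}$ be the mean of $\epsilon_a\epsilon_b$ under the normalized weight
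$\prod_{e=cd}(1+t_e\epsilon_c\epsilon_d)$. Then $C^G_{aa}=1$. For $b\ne a$ we
have $C^G_{ab}=0$ if $a$ is isolated. If $e=ac$ is an edge, then
$$C^G_{ab}=C^{G-e}_{ab}+t_eC^{G-e}_{cb}-C^{G-e}_{ac}\,t_e\,C^{G-e}_{ab}.$$
The three terms correspond to distinct trails from $a$ to $b$: those that avoid
$e$, those that start with $e$, and those that cross $e$ from $c$ to $a$. By
induction, $C^G_{ab}$ is dominated coefficientwise by the generating function of
trails from $a$ to $b$.

If $G$ has $k$ edges, the joint cumulant of its edge variables is the
coefficient of $\prod_{e'\ne e}t_{e'}$ in $C^{G-e}_{ca}$. Its modulus is
therefore at most $1/(2k)$ times the number of rooted directed Euler tours of
$G$. Dividing by the factorials of the edge multiplicities proves the claim. So
$2kV_k$ is obtained from $\tr Q^k=\sum Q_{a_1a_2}\cdots Q_{a_ka_1}$ by inserting
weights of modulus at most $1$, which depend only on the coincidences among the
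indices.

\textit{(Step 2): one gluing.} Consider a product in (\ref{E:f}) or its analogue
with traces. We have
$\E Q_{ab}Q_{cd}=1_{a\ne b}(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})$.
Wick's formula thus gives a sum over the gluings of polygons with
$k_1,\dots,k_v$ sides, each pair of sides being glued in one of two directions.
A gluing produces a graph with $\ell$ edges and, say, $\kappa$ vertices. It
contributes a weighted count of the proper $n$-colourings of this graph. A
disconnected gluing gives a multiple of $n^2$ and can be discarded.

Mark one vertex, and all the vertices of the polygons with $k_i\ge4$. As
$\sum(k_i-3)=p$, the number of marked vertices is $\kappa'\le4p+1$. The
contribution has the form
$$\sum_\pi w(\pi)\,n(n-1)\cdots(n-|\pi|+1)\,\chi_\pi(n),\qquad|w(\pi)|\le1.$$
Here $\pi$ runs over the partitions of the marked vertices, and $\chi_\pi$ counts
the proper extensions of a colouring with colour classes $\pi$.

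We have $|\chi_\pi(0)|\le\binom{\ell}{\kappa-\kappa'}$. To see this, apply
deletion-contraction and Pascal's rule to an edge joining a coloured vertex to an
uncoloured one. If there is no such edge and uncoloured vertices remain, then
$\chi_\pi(0)=0$. For $q\ge4p+1$, the derivative of the contribution at $0$ is
therefore at most
$$(\kappa')^{\kappa'}\binom{\ell}{\kappa-\kappa'}\le e^{\ell/q}q^{\kappa}$$
in modulus.

\textit{(Step 3): the sum over connected gluings.} Start from the first polygon.
At each step choose a free side of the current surface by a fixed rule, and glue
it. Let $s$ be the length of its boundary cycle. One of four things happens:
\begin{itemize}
\item the cycle splits into cycles of lengths $s_1+s_2=s-2$ ($s-1$ choices);
\item it becomes a cycle of length $s-2$ ($s-1$ choices);
\item it merges with another cycle, of length $s'$, giving length $s+s'-2$;
\item it absorbs a new polygon and gets longer.
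\end{itemize}
A cycle of length $0$ is a completed vertex. Give each cycle the weight
$\varphi(s)=1+q/(1+s)^2$, where $q\ge8$. Then $\varphi$ decreases,
$\varphi(s+s'-2)\le\varphi(s)\varphi(s')$, and
$$\sum_{s_1+s_2=s-2}\varphi(s_1)\varphi(s_2)+(s-1)\varphi(s-2)
\le\big(2(s-1)+Cq\big)\varphi(s).$$
When $2i$ sides remain there are $4i-2$ choices in all, so this step multiplies
the total weight by at most $4i+Cq$. Hence, for any $\delta'>0$,
$$\sum_{\text{connected}}q^\kappa\le(1+q)\prod_{i=1}^\ell(4i+Cq)
\le(1+q)\,4^\ell\ell!\,(1+\delta')^\ell(1+1/\delta')^{Cq+1}.$$

Take $q=4p+8+1/\delta'$. There are $\binom{2j-1}p$ terms in (\ref{E:f}).
Moreover $\prod(2k_i)^{-1}\le6^p36^{-j}$ and
$\ell!/v!\le j!\binom{3j}j\le j!(27/4)^j$. Since
$4^3\cdot\frac{27}4\cdot\frac1{36}=12$, a small $\delta'$ gives the result.
\end{proof}

\section{A Result of Representation}

Fix $\tau\ge1$, and put $m=\lfloor\tau N^{2/3}\rfloor$ and
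$\omega(\beta)=(J(\beta)/2)^{2m}$. Write
$\log Z_\pm=\sum_kL^\pm_k\beta^k$. Integrating over a small circle around $0$,
define
\begin{equation}\label{E:S}
S_\pm=\frac1{2\pi i}\oint\omega\,\frac{Z_\pm'}{Z_\pm}\,d\beta
=\sum_{r=1}^m p_r\,2rL^\pm_{2r},\qquad p_r=4^{-m}\binom{2m}{m+r}.
\end{equation}

\begin{proposition}\label{P:rep}
As $N\to\infty$, $\E S_\pm\to H_\pm(\tau)$.
\end{proposition}

\begin{proof}
Let $X$ be $Q$ plus an independent diagonal of centred Gaussian variables of
variance $2$. For the GSE, the duality of Br\'ezin and Hikami
\cite[Proposition 7]{De} states that
$$\E\prod_{a=1}^n\prod_{i=1}^M(z_a-\lambda_i)
=\E\det\big(\mathrm{diag}(z)+iX/\sqrt N\big)^M.$$
Put $z_a=1/\beta+\xi_a/\sqrt M$ and average over independent $\xi_a$. The random
part of the diagonal is then rotation invariant in $\mathbb C$ and drops out.
Thus $\E Z_-^n=\E\det(1+i\beta Q/\sqrt N)^M$. The computation leading to
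(\ref{E:f}) now gives
\begin{equation}\label{E:Lm}
\E L^-_{2r}=-\frac1{4r}+\sum_{j,\ell}(-N)^{-j}\phi_{j,\ell}\binom{r-1}{\ell-1}.
\end{equation}

Next, $\E Z_+^n=\E\exp(\frac14Nx\tr R^2)$, where $1+R$ is the Gram matrix of $n$
independent uniform unit vectors. The density of $R$ is proportional to
$\det(1+R)^{N'/2}$, with $N'=N-n-1$. Put $x'=Nx/N'$. Laplace's method, applied
to each coefficient in $x$, gives the asymptotic expansion
$$\E Z_+^n\sim(1-x')^{-n(n-1)/4}\,
\frac{\mathcal G(1/(1-x'))}{\mathcal G(1)},$$
where
$$\mathcal G(t)=\E\exp\sum_{k\ge3}(-1)^{k-1}(N')^{1-k/2}t^{k/2}\frac{\tr Q^k}{2k}.$$
On both sides the coefficient of $x^rN^{-j}$ is a polynomial in $n$. At $n=0$
the right side equals $1$ for every $N'$, so the dependence of $N'$ on $n$ does
not affect its derivative there. Hence, now with $N'=N-1$,
\begin{equation}\label{E:Lp}
\Big(\frac{N'}N\Big)^r\E L^+_{2r}\sim-\frac1{4r}
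+\sum_{j,\ell}(N')^{-j}(-1)^{\ell-j}\phi_{j,\ell}\binom{r+\ell-1}{\ell-1}.
\end{equation}

To control the tail of (\ref{E:Lp}), use
\begin{equation}\label{E:h}
e^{N\beta^2/4}Z_+=\sum_kh_k\beta^k\prod_{i=0}^{k-1}\frac1{1+2i/N},\qquad
\sum_kh_k\beta^k=\prod_i(1-\beta\lambda_i)^{-1/2}.
\end{equation}
Each $h_k$ is a combination of products of power sums of the $\lambda_i$, with
positive coefficients of total at most $1$. The mean of such a product of degree
$2r$ is a sum of $2^r(2r-1)!!$ powers $N^i$ with $|i|\le r$. So for $r\le m$ the
left side of (\ref{E:Lp}) is a rational function of $N$. It has no pole in
$|N'|\ge10m$, and it is bounded by $(Cm)^{Cm}$ on $|N'|=10m$. Therefore
(\ref{E:Lp}) is its Laurent series. The terms with $j>Km$ add up to at most
$(Cm)^{Cm}(10m/N')^{Km}$, which is negligible in (\ref{E:S}) if $K$ is a large
constant. In (\ref{E:Lm}) only $j<m$ occurs.

We have $\sum_rp_rr^{3j}\le(Cmj)^{3j/2}$. By Proposition~\ref{P:upper}, the
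terms with a given $j\le Km$ contribute to $\E S_\pm$ at most
$$C^jj!\,N^{-j}\sum_rp_r(1+r/j)^{3j}\le C_{K,\tau}^{\,j}\,j^{-j/2}.$$
So we may take the limit term by term. The first term gives $-1/4$. By
convergence of the moments in the central limit theorem, the terms with
$\ell<3j$ tend to $0$, and the term $\ell=3j$ tends to
$$(\pm1)^j\phi_j\frac{\tau^{3j/2}\,\Gamma((3j+1)/2)}{\sqrt\pi\,\Gamma(3j)}
=(\pm1)^j\phi_j\frac{2^{1-3j}\tau^{3j/2}}{\Gamma(3j/2)}.\qedhere$$
\end{proof}

\section{The case of a general spectrum}

From now on $N$ is large in terms of $\tau$. The constants $c,C$ do not depend on
$N$, $\tau$ or the $\lambda_i$. Let $\mathsf n\in\{N,M\}$ be the number of
eigenvalues, and let $\rho$ be the semicircle density on $[-2,2]$. Put
\begin{align*}
\Delta(E)&=\#\{i:\lambda_i>E\}-\mathsf n\int_E^\infty\rho,\\
\Xi&=1+\sup_E\big\{|\Delta(E)|-N^{1/6}(2-|E|)_+^{1/4}\big\}.
\end{align*}
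Define $u(\lambda)\in[0,N^{1/3})$ by $J(1-u(\lambda)N^{-1/3})=\max(2,\lambda)$.
Let
$$U=\max_iu(|\lambda_i|),\qquad U_1=\max_{i\ge2}u(|\lambda_i|).$$
For the GOE, $\PP_u$ denotes the conditional law given $u(\lambda_1)=u$.

\begin{proposition}\label{P:rmt}
\begin{itemize}
\item[(a)] $\PP(U\ge u)\le Ce^{-cu^3}$ for $u\le N^{1/4}$. As $u\to\infty$,
$\lim_N\PP(u(\lambda_1)\ge u)$ is $u^{O(1)}e^{-2u^3/3}$ for the GOE and
$u^{O(1)}e^{-4u^3/3}$ for the GSE.
\item[(b)] $\E e^{\theta\Xi}\le C_\theta$ for every $\theta>0$.
\item[(c)] For $C\le u\le N^{1/4}$ and $u'\le N^{1/4}$, we have
$\E_ue^{\theta\Xi}\le C_\theta$ and $\PP_u(U_1\ge u')\le Ce^{-cu'^3}$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) is the bound of \cite{LR} together with the Tracy-Widom limit
\cite{RRV} and its right tail \cite{DV}, in our normalization.

For (b), put $k=N(2-|E|)_+^{3/2}$. Consider first the unitary ensemble of size
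$N$ with weight $e^{-N\lambda^2/2}$. The number of eigenvalues above $E$ is a
sum of independent Bernoulli variables \cite{HKPV}. Its mean is
$N\int_E^\infty\rho+O(1)$ \cite{GT}. Its variance is asymptotic to
$(2\pi^2)^{-1}\log k$ whenever $k\to\infty$ \cite[Lemma 2.3]{Gu}, and hence is
always $O(\log(2+k))$. Therefore
\begin{equation}\label{E:count}
\E e^{\theta|\Delta(E)|}\le(2+k)^{C_\theta}.
\end{equation}

We transfer this bound as in \cite{OR}. Take independent orthogonal ensembles of
sizes $N$ and $N+1$, both with weight $e^{-N\lambda^2/4}$. By \cite{FR}, the
even-numbered points of their union form the unitary ensemble, and the
even-numbered points of the second one form the GSE. By interlacing of minors,
the two orthogonal counts can also be coupled to differ by at most $1$. So both
have mean $N\int_E^\infty\rho+O(1)$. Jensen's inequality then gives
(\ref{E:count}) for each of them, and hence for the GSE.

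By monotonicity of the count, up to $O(1)$ the supremum in $\Xi$ may be
restricted to the $E\in[-2,2]$ for which $k$ is an integer. Now (b) follows from
$\sum_k(2+k)^{C_\theta}e^{-\theta k^{1/6}}<\infty$.

For (c), each factor $(\lambda_i-\lambda_j)_+$ of the GOE density is
log-supermodular. So the conditional law of $(\lambda_2,\dots,\lambda_N)$
increases stochastically with $\lambda_1$ \cite{KR}. As $\lambda_1\to\infty$ it
tends to the law of the spectrum of a principal minor. For an increasing
$f\ge0$, it follows that $\E_uf$ is at most the mean of $f$ for the minor. For a
decreasing $f\ge0$, we have $\E_uf\le\E[f\mid u(\lambda_1)\le u]\le2\E f$. By
interlacing, (\ref{E:count}) holds under $\PP_u$, and so does the first bound of
(a) for $U_1$.
\end{proof}

Let $G(z)=\int\log(z-E)\rho(E)dE$. For $|w|<1$ we have
$G(J(w))=w^2/2-\log w$ and $G'(J(w))=w$. Put
$$Y(z)=\sum_i\log(z-\lambda_i)-\mathsf nG(z)=-\int\frac{\Delta(E)}{z-E}\,dE.$$
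Suppose that $z,z'$ are within $\varrho$ of the point $2$, and at distance at
least $D$ from the support of $\Delta$. Then
\begin{equation}\label{E:Y}
|Y(z)-Y(z')|\le C\big(\Xi+N^{1/6}\min(\varrho,1)^{1/4}\big)\log(2+\varrho/D).
\end{equation}
Indeed, bound the difference of the two kernels by $|z-E|^{-1}+|z'-E|^{-1}$ when
$|E-2|\le2\varrho$, and by $8\varrho|E-2|^{-2}$ elsewhere. Distances will be
estimated by
\begin{equation}\label{E:J}
|J(w)-J(w')|=|w-w'|\,|1-ww'|/|ww'|.
\end{equation}

We also need a uniform version of Laplace's method.

\begin{proposition}\label{P:laplace}
Given $K$, there are $\eta,\Lambda_0>0$ with the following property. Let
$I\supset[-1,1]$ be an interval. Let $h_0,h_1$ be defined on $I$ and holomorphic
in the unit disc. In the disc, assume $h_0(0)=h_0'(0)=0$, $|h_0|\le K$ and
$|h_1|\le\eta$. On $I$, assume
$$\re h_0(s)\le-\min(s^2,|s|)/K,\qquad\re h_1\le\eta(1+|\re h_0|).$$
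Then $e^{-\Lambda}\le|\int_Ie^{\Lambda(h_0+h_1)}ds|\le e^\Lambda$ for all
$\Lambda\ge\Lambda_0$.
\end{proposition}

\begin{proof}
Let $h=h_0+h_1$. We have $\re h_0''(0)\le-2/K$. Choose $a=a(K)$ so that
$|h''-h_0''(0)|\le1/K$ on $|s|\le3a$ for all small $\eta$. By Rouch\'e's theorem,
$h$ has a critical point $s_*=O(\eta)$, and $h(s_*)=O(\eta)$. Replace $[-a,a]$ by
$s_*+[-a,a]$ and two short connecting segments. The translated interval gives
$$e^{\Lambda h(s_*)}\big(-2\pi/(\Lambda h''(s_*))\big)^{1/2}
\big(1+O(\Lambda^{-1/2})\big).$$
The rest is $O(e^{-c\Lambda})$, with $c$ independent of the small number $\eta$.
\end{proof}

\begin{proposition}\label{P:free}
Given $\delta\in(0,1)$, there is $K$ such that the following holds with
$u_*=\max\{(1+\delta)U,K\Xi^{1/3}\}$. The functions $Z_\pm$ have no zero in
$$\mathcal D=\Big\{\beta:\ \Big|\arg\frac{1-\beta}{1+\beta}\Big|\le\frac\pi3,\quad
|\beta|\le1-u_*N^{-1/3}\Big\}.$$
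At the points of $\mathcal D$ with $|\beta|\ge1/2$ we have
$|Z_\pm'/Z_\pm|\le C_\delta N(1-|\beta|)^2$. If $u_*\le N^{1/4}$, then
\begin{equation}\label{E:Sbound}
|S_\pm|\le C_\delta u_*^3\exp\big((1+\delta)\tau u_*^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Constants may depend on $\delta$. We work in the larger domain obtained by
replacing $\pi/3,\delta,K$ with $2\pi/5,\delta/2,K/2$. By symmetry, and since
$Z_\pm(0)=1$, we may suppose $\re\beta\ge0$ and $\beta\ne0$. Put $d=1-|\beta|$
and $\Lambda=Nd^3$. Then $|1-\beta|\le Cd$, and $(\Xi+\Lambda^{1/6})/\Lambda$ is
as small as we wish when $K$ is large.

\textit{The function $Z_+$.} Taking a residue at infinity and using (\ref{E:h}),
we recover the classical formula of \cite{KTJ}:
\begin{equation}\label{E:contour}
Z_+(\beta)=\frac{\Gamma(M)e^{-M\beta^2/2}}{2\pi i\,(M\beta)^{M-1}}
\oint e^{M\beta z}\prod_i(z-\lambda_i)^{-1/2}dz .
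\end{equation}
Take $z=J(w)$ with $w=\beta e^{i\psi}$. Up to a positive factor depending only on
$N$, this becomes
$$\int_{-\pi}^\pi e^{M\Omega(\psi)-Y(J(w))/2}e^{-i\psi}(1-w^2)\,d\psi,\qquad
\Omega=i\psi+e^{-i\psi}-1-\frac{\beta^2}2(e^{i\psi}-1)^2.$$
Here
\begin{equation}\label{E:Omega}
\Omega'=i(1-e^{-i\psi})(1-w^2),\qquad
\re\Omega\le-(1-|\beta|^2)(1-\cos\psi)\quad(\psi\in\mathbb R).
\end{equation}
Put $\psi=cds$ with $c$ small, and $\Lambda h_0=M\Omega$. Let $e^{\Lambda h_1}$
be the rest of the integrand divided by its value at $0$. By (\ref{E:J}), we may
use (\ref{E:Y}) with $D=cd^2/|\beta|$ and $\varrho=Cd^2(1+|s|)^2/|\beta|$. We
obtain $\Lambda|h_1|\le C(\Xi+\Lambda^{1/6})(1+|s|)$. So
Proposition~\ref{P:laplace} applies.

\textit{The function $Z_-$.} Put $z_0=J(\beta)$. By conjugation we may suppose
$\im z_0\ge0$. A shift of the Gaussian variable gives
$$Z_-(\beta)=\sqrt{\frac M{2\pi}}\int_{\mathbb R}e^{M\Phi(t)+Y(z_0+t)}dt,\qquad
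\Phi(t)=G(z_0+t)-G(z_0)-\beta t-\frac{t^2}2.$$
On the real axis we use boundary values. We have $\Phi(0)=\Phi'(0)=0$, and
$\Phi''=-1/(1-w^2)$ where $J(w)=z_0+t$. Thus $\re\Phi$ is concave on
$\mathbb R$. For $|t|\le cd^2$ we have $|\Phi''|\le C/d$ and $\re\Phi''\le-c/d$.
So with $t=cd^2s$ the function $h_0=M\Phi/\Lambda$ satisfies the hypotheses of
Proposition~\ref{P:laplace}.

Let $\Lambda h_1=Y(z_0+t)-Y(z_0)$. By (\ref{E:Y}), $h_1$ is small in the unit
disc. For real $s$, move the point $z=z_0+t$ to $z+i\eta'd^2$. This increases
$\prod|z-\lambda_i|$. It changes $M\re G$ by at most $C\eta'\Lambda(1+|s|)$,
because $|\im w|\le\min(1,|J(w)-2|^{1/2})$. Applying (\ref{E:Y}) at the shifted
point, we get
$$\re h_1\le\big(C\eta'+C_{\eta'}(\Xi+\Lambda^{1/6})/\Lambda\big)(1+|s|).$$
Choose $\eta'$ small and then $K$ large. Proposition~\ref{P:laplace} applies
again.

\textit{Conclusion.} In both cases $Z_\pm(\beta)\ne0$. Together with
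(\ref{E:Y}), the bounds also show that $\log|Z_\pm|$ varies by $O(\Lambda)$ on a
disc of radius $cd$ around any point of $\mathcal D$ with $|\beta|\ge1/2$. The
gradient estimate for harmonic functions gives $|Z_\pm'/Z_\pm|\le C\Lambda/d$.

Finally, move the contour in (\ref{E:S}) to $\partial\mathcal D$. On the two
sides where the argument is $\pm\pi/3$, we have $|J/2|\le1-cd^2$, so they
contribute $O(1)$. On the two remaining arcs $d=u_*N^{-1/3}$. Their length is
$O(d)$, and $|\omega|\le(J(1-d)/2)^{2m}\le e^{\tau u_*^2/(1-d)}$. This gives
(\ref{E:Sbound}).
\end{proof}

\section{The case of one outlier}

Writing $s^{-1/2}=\pi^{-1/2}\int e^{-sv^2}dv$, we see that
$$F(\zeta)=\frac1{2\pi i}\int_{i\mathbb R}e^{\zeta s+s^2/4}s^{-1/2}ds,\qquad
F''+2\zeta F'+F=0.$$
The zeros of $F$ are therefore simple. They are not real, since $F>0$ on
$\mathbb R$. They exist, because $F$ has order at most $2$ and the equation has
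no solution $e^P$ with $\deg P\le2$. Step 2 below shows that every half-plane
$\re\zeta\le B$ contains finitely many of them. Let $\mathcal Z$ be the set of
zeros with the smallest real part $\alpha$. Fix $B>\alpha$ such that no other
zero has real part at most $B$. These are, after scaling, the zeros that appear
in \cite{Br,YMA}.

Let $\Xi_1$ and $Y_1$ be $\Xi$ and $Y$ computed after replacing $\lambda_1$ by
$2$, so that $|\Xi_1-\Xi|\le1$. Put
$$u=u(\lambda_1),\qquad d=uN^{-1/3},\qquad
\varepsilon=(\Xi_1+\sqrt\tau)/\tau^3 .$$
Define a function $g_1$ and real numbers $\beta_c,\gamma$ by
$$g_1(z)=\frac1N\sum_{i\ge2}\frac1{z-\lambda_i},\qquad
\beta_c=g_1(\lambda_1)=1-d(1+\gamma).$$

\begin{proposition}\label{P:one}
There are $\eta>0$ and constants $k_\zeta=\overline{k_{\bar\zeta}}$ with the
following property. Let $\tau$ be large, $u\in[0.9\tau,1.1\tau]$,
$U_1\le\tau/2$ and $\Xi_1\le\eta\tau^3$. Then $\gamma=O(\varepsilon)$,
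$\partial\gamma/\partial u=O(\varepsilon/\tau)$, and
$$S_+=-e^{\tau u^2(1+\gamma)^2}\Big[\sum_{\zeta\in\mathcal Z}
e^{-\zeta\tau\sqrt{8u}+k_\zeta\tau/u+O(\tau^{3/2}\varepsilon)}
+O\big(e^{-(\alpha+c)\tau\sqrt{8u}}\big)\Big].$$
\end{proposition}

\begin{proof}
We choose small constants $s_0,b_0,\delta,\eta$ in this order. Put
$$\Lambda=u^3,\qquad\hbar=(2/\Lambda)^{1/2},\qquad z=\lambda_1+d^2s,\qquad
\beta=\beta_c+db .$$
Note that $\hbar^2=O(\varepsilon)$. The other eigenvalues and the interval
$[-2,2]$ lie in $s\le-2/3$. Hence (\ref{E:Y}) for $Y_1$ and Cauchy's estimate
give
$$g_1(z)=1-d\sqrt{1+s}+O(d\varepsilon)\qquad(|s|\le1/2).$$
This implies the two bounds on $\gamma$.

By (\ref{E:contour}), $Z_+(\beta)$ is a constant multiple of
$\beta^{1-M}e^{M(\beta\lambda_1-\beta^2/2)}I(b)$, where
$$I(b)=\frac1{2\pi i}\oint e^{\Lambda(bs+f(s))/2}s^{-1/2}ds,\qquad
f(0)=0,\qquad f'=(\beta_c-g_1)/d.$$
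For bounded $b$, the logarithmic derivative in $b$ of the prefactor is
$O(\Lambda)$. Near $0$,
\begin{equation}\label{E:local}
f(s)=\frac{s^2}4-\frac{s^3}{24}+O(|s|^4+\varepsilon|s|^2).
\end{equation}

\textit{(Step 1): localization.} Let $|b|\le b_0$. Use the ellipse
$z=J((1-d)e^{i\psi})$, which passes vertically through the integrable
singularity $s=0$. Put $p=|\psi|/d$. By (\ref{E:J}), $|s|$ increases with $p$ and
is at most $C(p+p^2)$. Apply (\ref{E:Omega}) with $1-d$ in place of $\beta$, and
(\ref{E:Y}) to $Y_1$. We get
$$\re(bs+f(s))\le-cp^2+C(|b|+\varepsilon)(1+p)^2.$$
So the part $|s|\ge s_0$ contributes $O(e^{-cs_0^2\Lambda})$.

By (\ref{E:local}), we also have $\re(bs+f)\le-cs_0^2$ in the two regions
$$s_0/2\le|s|\le2s_0,\qquad|\arg s\mp\pi/2|\le\pi/6.$$
With the same error, we may therefore integrate along any segment that joins
these regions and does not meet $(-\infty,0)$.

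\textit{(Step 2): large $b/\hbar$.} Let $K\hbar\le|b|\le b_0$ with $K$ large, and
$|\arg(-b)|\le9\pi/16$. By conjugation suppose $\arg(-b)\ge0$. Take the segment
$$s=-2b+\tfrac14|b|e^{5\pi i/8}s',\qquad s'\in\mathbb R,\quad|s+2b|\le s_0 .$$
Its distance from $(-\infty,0]$ is at least $2|b|\cos(7\pi/16)>|b|/3$. Apply
Proposition~\ref{P:laplace} with the large parameter $\Lambda|b|^2$ and
$$h_0=\frac{e^{5\pi i/4}s'^2}{128},\qquad
h_1=\frac{f(s)-s^2/4}{2|b|^2}-\frac{\log(s/|b|)}{2\Lambda|b|^2}.$$
The hypotheses hold by (\ref{E:local}) when $s_0$, $\eta$ and $1/K$ are small.
The integral over the segment has modulus $|b|^{1/2}e^{O(\Lambda|b|^2)}$, which
dominates the error of Step 1. Thus $I(b)\ne0$ and $\log|I(b)|=O(\Lambda)$.

The same argument, with $f=s^2/4$ and the whole line, shows that $F(\zeta)\ne0$
when $|\zeta|\ge K$ and $|\arg(-\zeta)|\le9\pi/16$.

\textit{(Step 3): bounded $b/\hbar$.} Use the vertical segment through $0$ and
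rescale $s$ by $\hbar$. Uniformly for bounded $\zeta$,
$$\hbar^{-1/2}I(\hbar\zeta)=F(\zeta)-\frac\hbar{24}F'''(\zeta)+O(\varepsilon).$$
Consider the rectangle $-b_0/2\le\re b\le\hbar B$, $|\im b|\le b_0/2$. By Step 2
and Rouch\'e's theorem, the zeros of $I$ in this rectangle are simple and are
exactly
$$b_\zeta=\hbar\zeta+\hbar^2\zeta'+O(\hbar\varepsilon),\qquad
\zeta\in\mathcal Z,\qquad\zeta'=\frac{F'''(\zeta)}{24F'(\zeta)}.$$
On its boundary $|I'/I|\le\tau^C$. This follows from the expansion above when
$b/\hbar$ is bounded, and from Step 2 and the gradient estimate elsewhere.

\textit{(Step 4): the other edge.} Near $\beta=-1$, the zero-freeness and the
bound on $Z_+'/Z_+$ in Proposition~\ref{P:free} remain true down to
$1-|\beta|=0.8d$. Indeed, $U_1<0.6u$, so its proof applies with $Y_1$ and the
additional factor $((z-2)/(z-\lambda_1))^{1/2}$. The only change is that the
circle $|w|=|\beta|$ must make a detour of size $O(d)$ around $w=1-d$. By
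(\ref{E:Omega}), $\re\Omega\le-cd+O(d^2)$ on the detour, and by (\ref{E:Y}) the
variation of $Y_1$ is $O(N^{1/6}\log N)$. So the half of the contour near $w=1$
contributes a relative error $O(e^{-cN^{2/3}})$. Proposition~\ref{P:laplace}
applies to the other half.

\textit{(Step 5): the residues.} For small $\eta$ we have $u_*=(1+\delta)u$ and
$|\gamma|\le\delta/2$. Enlarge $\mathcal D$ by the rectangle and by the region of
Step 4, and move the contour of (\ref{E:S}) to the new boundary. For bounded $b$,
as $N\to\infty$,
$$\omega=\exp\big(\tau u^2(1+\gamma-b)^2+o(1)\big).$$
The arc of $\partial\mathcal D$ near $1$ is within $O(d)$ of the line
$\re b=\gamma-\delta$. Outside the rectangle, and on the exposed parts of its
horizontal sides,
$$\re(1+\gamma-b)^2\le(1+\delta)^2-b_0^2/4+o(1)\le1-b_0^2/8 .$$
On the arc near $-1$ we have $|\omega|\le e^{0.7\tau u^2}$. The largest bound
thus comes from the side $\re b=\hbar B$, and
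$$S_+=-\sum_{\zeta\in\mathcal Z}\omega(\beta_c+db_\zeta)
+O\big(\tau^Ce^{\tau u^2(1+\gamma-\hbar B)^2}\big).$$
Now $2\tau u^2\hbar=\tau\sqrt{8u}$ and $\tau u^2\hbar^2=2\tau/u$. Also
$(1+\gamma)B\ge(\alpha+B)/2$ for small $\eta$. Expanding the squares gives the
result, with $k_\zeta=2\zeta^2-4\zeta'$.
\end{proof}

\section{The proof of Lemma~\ref{L:main}}

\begin{proof}
By Proposition~\ref{P:rep}, it suffices to estimate $\E S_\pm$ for $N$ large in
terms of $\tau$.

\textit{(Step 0): a general bound.} Put $\lambda_*=1+\max|\lambda_i|$. We have
$|Z_\pm-1|\le1/2$ for $|\beta|\le c/(N\lambda_*)$. Hence
$|S_\pm|\le(CN\lambda_*)^{2m}$, and the $L^2$ norm of $S_\pm$ is at most
$e^{Cm\log N}$. The event $u_*>N^{1/4}$ has probability $O(e^{-cN^{3/4}})$, so
its contribution tends to $0$. Outside it, (\ref{E:Sbound}) gives
\begin{equation}\label{E:general}
|S_\pm|\le C_\delta U^3e^{(1+\delta)^3\tau U^2}
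+C_\delta\,\Xi\,e^{C_\delta\tau\Xi^{2/3}}.
\end{equation}
For every $\theta$ we have
$C_\delta\tau\Xi^{2/3}\le\theta\Xi+C'_\delta\tau^3/\theta^2$. By
Proposition~\ref{P:rmt}(b), the last term of (\ref{E:general}) has mean
$e^{o(\tau^3)}$.

\textit{(Step 1): part (a).} We have
$\max_{u\ge0}(\tau u^2-4u^3/3)=\tau^3/12$. So (\ref{E:general}) and
Proposition~\ref{P:rmt}(a) give
$$|H_-(\tau)|\le\exp\big((1+\delta)^9\tau^3/12+o(\tau^3)\big)$$
for every $\delta>0$.

\textit{(Step 2): reduction to one outlier.} For the GOE, put
$$\mathcal I=[0.9\tau,1.1\tau],\qquad
\mathcal A=\{U_1\le\tau/2,\ \Xi_1\le\eta\tau^3\},\qquad
\mathcal E=\mathcal A\cap\{u(\lambda_1)\in\mathcal I\}.$$
The event $\mathcal E$ and its mirror image are disjoint and contribute equally.
Outside them there are two possibilities. Either $U\notin\mathcal I$, or, up to
reflection, $U=u(\lambda_1)\in\mathcal I$ and $\mathcal A$ fails.

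The function $\tau u^2-2u^3/3$ has its maximum $\tau^3/3$ only at $u=\tau$. By
Proposition~\ref{P:rmt}(c), $\PP_u(\mathcal A^c)\le Ce^{-c\tau^3}$ for
$u\in\mathcal I$. Using (\ref{E:general}) with a small $\delta$ in both cases, we
obtain
\begin{equation}\label{E:reduce}
\E S_+=2\E[S_+;\mathcal E]+O\big(e^{(1/3-c)\tau^3}\big).
\end{equation}

\textit{(Step 3): the density of the outlier.} The event $\mathcal A$ depends
only on $\lambda_2,\dots,\lambda_N$. Fix these in $\mathcal A$. As a function of
$u\in\mathcal I$, the joint density is proportional to
$$\Psi(u)=e^{-N\lambda_1^2/4}\prod_{i\ge2}(\lambda_1-\lambda_i)\,
\frac{d\lambda_1}{du}.$$
Since $d\lambda_1/du=2uN^{-2/3}(1+O(d))$, we have
\begin{equation}\label{E:Psi}
(\log\Psi)'=N\Big(\beta_c-\frac{\lambda_1}2\Big)\frac{d\lambda_1}{du}+O(1/\tau)
=-2u^2+O(\tau^2\varepsilon).
\end{equation}
Let $\pi_N$ be the density of $u(\lambda_1)$ at the point $\tau$. For any
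integrable $X$,
\begin{equation}\label{E:palm}
\E[X;\mathcal E]=\pi_N\,\E_\tau\Big[1_{\mathcal A}
\int_{\mathcal I}X\,\frac{\Psi(u)}{\Psi(\tau)}\,du\Big].
\end{equation}
Take $X=1_{\{u\ge\tau\}}$. By Proposition~\ref{P:rmt}, the left side is
$\tau^{O(1)}e^{-2\tau^3/3}$. By (\ref{E:Psi}), the inner integral is
$e^{O(\Xi_1+\sqrt\tau)}$. Proposition~\ref{P:rmt}(c) then gives
$$\pi_N=e^{-2\tau^3/3+O(\sqrt\tau)}.$$

\textit{(Step 4): the oscillation.} Take $X=S_+$ in (\ref{E:palm}). Let
$$W=e^{\tau^3(1+\gamma)^2}\big|_{u=\tau}=e^{\tau^3+O(\Xi_1+\sqrt\tau)}>0.$$
Put $u=\tau+v/\sqrt\tau$. By (\ref{E:Psi}) and the bounds on $\gamma$,
$$\frac{\Psi(u)}{\Psi(\tau)}\,e^{\tau u^2(1+\gamma)^2}
=W\exp\Big(-v^2-\frac{2v^3}{3\tau^{3/2}}+O(\tau^{3/2}\varepsilon|v|)\Big).$$
Also $\tau\sqrt{8u}=\sqrt8\,\tau^{3/2}+\sqrt2\,v+O(v^2\tau^{-3/2})$, and
$|v|\le0.1\tau^{3/2}$.

If $\Xi_1\le\tau$, then $\tau^{3/2}\varepsilon\le2\tau^{-1/2}$. By
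Proposition~\ref{P:one} and dominated convergence, the inner integral is then
$$\tau^{-1/2}We^{-\sqrt8\,\alpha\tau^{3/2}}\big(T(\tau^{3/2})+o(1)\big),$$
uniformly in the other eigenvalues, where
$$T(t)=-\sqrt\pi\sum_{\zeta\in\mathcal Z}e^{k_\zeta+\zeta^2/2}
e^{-i\sqrt8\,t\im\zeta}.$$
The function $T$ is deterministic and real. Its frequencies are distinct and
nonzero, and its coefficients do not vanish. By Proposition~\ref{P:rmt}(c),
$$\E_\tau[W;\mathcal A,\ \Xi_1\le\tau]=e^{\tau^3+O(\sqrt\tau)}.$$

If $\tau<\Xi_1\le\eta\tau^3$, the same formulas bound the inner integral by
$\exp(\tau^3-\sqrt8\,\alpha\tau^{3/2}+C\Xi_1)$. This part is negligible, because
$\E_\tau[e^{C\Xi_1};\Xi_1>\tau]=O(e^{-\tau})$. Combining these estimates with
(\ref{E:reduce}) and the value of $\pi_N$ proves (b).
\end{proof}

\section{The proof of Theorem~\ref{T:main}}

\begin{proof}
The function $T$ is bounded and has mean zero and positive mean square. So there
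is $c>0$ such that each of $T>c$ and $T<-c$ holds at arbitrarily large points.

(a) Proposition~\ref{P:upper} gives the upper bound $12$. By
Lemma~\ref{L:main}, each of $H_++H_-$ and $H_+-H_-$ takes values
$+e^{\tau^3/3+o(\tau^3)}$ and $-e^{\tau^3/3+o(\tau^3)}$ along suitable sequences.
The first function contains only the $\phi_j$ with $j$ even, and the second only
those with $j$ odd.

Suppose that the $\phi_j$ of a given parity and sign were $O(A^jj!)$ with $A<12$.
By Stirling's formula, their total contribution would be at most
$\exp(A^2\tau^3/432+o(\tau^3))$ in modulus. Since $A^2/432<1/3$, this is a
contradiction. Now use $a_{j+1}=-12j\phi_j$.

(b) Let $\mathcal B(z)=\sum_j\phi_jz^j/j!$. The Borel transform in the statement
is $1-12z\mathcal B'(z)$. If it were regular at $1/12$, so would be
$\mathcal B$. There would then be a contour around $0$, enclosing only regular
points of $\mathcal B$, on which $\re(1/z)\le A<12$. We have
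$$H_+(\tau)+\frac14=\frac1{\pi i}\oint\mathcal B(z)\,
\mathcal K\Big(\frac{\tau^{3/2}}{8z}\Big)\frac{dz}z,\qquad
\mathcal K(v)=\sum_{j\ge1}\frac{j!\,v^j}{\Gamma(3j/2)}.$$
We use the identities
\begin{align*}
\frac{j!}{\Gamma(3j/2)}&=\frac{(3j/2)(3j/2+1)}{\Gamma(j/2+1)}
\int_0^1\big(t\sqrt{1-t}\big)^jdt,\\
\sum_{j\ge0}\frac{v^j}{\Gamma(j/2+1)}&=\frac2{\sqrt\pi}\int_0^\infty e^{2pv-p^2}dp .
\end{align*}
Since $t^2(1-t)\le4/27$, they give
$|\mathcal K(v)|\le C(1+|v|)^4\exp(\frac4{27}(\re v)_+^2)$. Hence
$|H_+(\tau)|\le\exp(A^2\tau^3/432+o(\tau^3))$, contrary to
Lemma~\ref{L:main}(b).

(c) By (a), some $a_j$ and $a_{j+1}$ have the same sign. Then so do $c_j(\beta)$
and $c_{j+1}(\beta)$ for all $\beta<1$ close to $1$.

(d) Put $t=1-\beta^2$ and fix $\delta>0$. By (\ref{E:f}), $t^{3j}f_j$ is a
polynomial in $t$, and
$$t^{3j+1}c_{j+1}=4(t\partial_t-3j)(t^{3j}f_j).$$
By Proposition~\ref{P:upper} and Cauchy's estimate, there are $K,h_0>0$ such that
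the polynomials
$$P_j(t)=\frac{t^{3j-2}c_j}{K(12+\delta)^jj!}$$
satisfy $|P_j|\le1$ on the complex disc $|t|\le h_0$. This proves
$\limsup_{\beta\uparrow1}\mu(\beta)\le12$. By (a), $|P_j(0)|\ge e^{-\delta j}$ for
infinitely many $j$.

For $0<h\le h_0/4$ we have, with an absolute constant $C$,
$$\frac1h\int_0^h\log\frac1{|P_j(t)|}\,dt\le C\log\frac1{|P_j(0)|}.$$
Indeed, $-\log|P_j|$ is a nonnegative harmonic function plus the Green functions
of the disc with poles at the zeros. Harnack's inequality handles the harmonic
function and the poles of modulus at least $2h$. For any other pole, the mean of
the Green function is at most $\log(h_0/h)+C$, while its value at $0$ is at least
$\log(h_0/2h)\ge\log2$.

Fatou's lemma now gives
$$\frac1h\int_0^h\log\frac{12+\delta}{\mu(\sqrt{1-t})}\,dt\le C\delta .$$
The integrand is at least $1-\mu/(12+\delta)\ge0$. So the mean of $|\mu-12|$ is
$O(\delta)$ for all small $h$. Since $\delta$ is arbitrary, both assertions of
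(d) follow.
\end{proof}

\end{document}
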